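\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Hermite Equivalence for Two-Layer Neural Networks after One Gradient Step under Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Demir and Do\u{g}an on two-layer networks after one gradient step on spiked Gaussian mixtures. It states that the activation can be replaced by a noisy Hermite truncation without changing the asymptotic training and generalization errors. The original proof uses a spike decomposition of the gradient, a conditional central limit theorem, and universality theorems for empirical risk minimization. We give a short, self-contained proof that uses none of these. Its ingredients are a bound on each row of the gradient, Gershgorin's theorem, and the formula for adding one sample to a least-squares problem. The proof covers every fixed positive ridge parameter and does not need the extra assumption originally imposed for the generalization error. We also treat vanishing and zero regularization, apart from two cases in which we show by example that the original statement fails.
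\end{abstract}

\section{Introduction}

A single large gradient step on the first layer is a standard model of feature learning \cite{Ba}. Demir and Do\u{g}an \cite{DD} studied it for Gaussian mixtures whose covariances have growing spikes. Their main result \cite[Theorem 4]{DD} says that the resulting network performs like a \emph{Hermite model}, whose activation is a polynomial plus independent noise. The degree is set by the product of the learning rate and the spike size.

Their proof splits the gradient into a spike and a bulk, conditions on the spike directions, and compares both models with a conditionally Gaussian one. That comparison adapts the central limit theorem of \cite{HL} and the universality theorems of \cite{MS,DandiGM}, which were built for general losses.

For the squared loss there is a direct route. Adding a sample to a ridge problem raises the minimum by a squared residual divided by a quadratic form. If quadratic forms concentrate, the expected increase depends only on second moments, so nothing has to be approximately Gaussian. The second moments of the two models agree because the preactivations stay nearly uncorrelated after the gradient step.

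The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item We compare ridge regression on two feature maps with nearly equal second moments (Theorem \ref{thm:compare}). These moments may have eigenvalues of order $n$, so the spikes never have to be identified.
\item We deduce the Hermite equivalence (Theorem \ref{thm:main}). For fixed $\lambda>0$, the whole proof is in Section \ref{sec:main} and Appendices \ref{app:rows}--\ref{app:compare}. The intermediate conditional Gaussian equivalence \cite[Theorem 3]{DD} is neither used nor reproved.
\item We extend the proof to $\lambda\asymp1/k$ and $\lambda=0$ (Appendices \ref{app:linear}--\ref{app:zero}), and exhibit the two exceptions that arise at $\lambda=0$ (Section \ref{sec:examples}).
\end{itemize}

\paragraph{Notations}
The letter $C$ denotes a constant, $Z$ a standard normal variable, $H_j$ the probabilist's Hermite polynomial, $\one$ the all-ones vector, and $\odot$ the entrywise product. Matrix norms are spectral, and $\le$ between symmetric matrices is the positive semidefinite order. Throughout, $n$ is large.

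For deterministic $r$, we write $X\prec r$ or $X=O_\prec(r)$ if $\|X\|_{L^p}\le n^{o(1)}r$ for every fixed $p$, uniformly in any indices. This relation respects sums, products, averages, and maxima of polynomially many terms. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. By Markov's inequality, $X\prec r$ implies that $|X|\le n^\omega r$ w.o.p.\ for every $\omega>0$. The converse holds when $r\ge1$ and $X\prec n^C$. Splitting on the same event shows that
\begin{equation}\label{eq:split}
X\prec r\ \text{ and }\ 0\le Y\prec n^C\quad\Longrightarrow\quad \E[|X|\,Y]\prec r\,(1+\E Y).
\end{equation}

\section{Setting}

We work in the model of \cite{DD}. The network is $x\mapsto k^{-1/2}w^T\sigma(Fx)$, where $w\in\R^k$ and $F\in\R^{k\times n}$ has rows $f_i$.

\paragraph{Data model}
A component $c$ is drawn with probability $\rho_c$. Then $x\sim\N(\mu_c,\Sigma_c)$ and $y=\sigma_*(\xi^Tx,c)$. We put $\Sigma=\operatorname{Cov}(x)$.

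\paragraph{Training procedure}
One gradient step of size $\eta$ on $m$ samples $(\tilde x_t,\tilde y_t)$ gives the matrix $\hat F$ with rows
\begin{equation}\label{eq:step}
\hat f_i=f_i+\frac{\eta w_i}{m\sqrt k}\sum_{t=1}^m\Big(\tilde y_t-\frac{w^T\sigma(F\tilde x_t)}{\sqrt k}\Big)\sigma'(f_i^T\tilde x_t)\,\tilde x_t .
\end{equation}
The second layer is then fitted on $m$ fresh samples with penalty $\frac\lambda2\|w\|^2$. In terms of $a=w/\sqrt k$, $\tau=k\lambda$ and $\phi=\sigma(\hat Fx)$, it minimizes
\begin{equation}\label{eq:ridge}
\frac1{2m}\sum_{t=1}^m(y_t-a^T\phi_t)^2+\frac\tau2\|a\|^2 .
\end{equation}
When $\lambda=0$ we take the minimizer of least norm.

\paragraph{Performance metrics}
With the first layer held fixed, let
\[
L(a)=\E(y-a^T\phi)^2,\qquad S=\E\,\phi\phi^T .
\]
The training error $\cT$ is the minimum of \eqref{eq:ridge}. The generalization error $\cG$ is the value of $L/2$ at the minimizer.

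\paragraph{Hermite model}
Let $b=\sqrt{n/\Tr\Sigma}$ and $h_j=\E[H_j(Z)\sigma(bZ)]$. For $l\ge2$, set
\[
p(u)=\sum_{j<l}\frac{h_j}{j!}H_j(u),\qquad h_l^*=\Big(\E\,\sigma(bZ)^2-\sum_{j<l}\frac{h_j^2}{j!}\Big)^{1/2},\qquad \hat\phi=p(\hat Fx/b)+h_l^*\,g ,
\]
where $g\sim\N(0,I_k)$ is drawn afresh for each sample. The Hermite model keeps $\hat F$ and uses $\hat\phi$ in place of $\phi$. We denote the corresponding quantities by $\hat L,\hat S,\hat\cT,\hat\cG$.

\section{Related Work}

\paragraph{Feature learning ---}
Moniri et al.\ \cite{Moniri} found the hierarchy of polynomial degrees for isotropic data. Conditional Gaussian equivalence goes back to \cite{DandiStep}, and a noisy polynomial model for untrained features appears in \cite{DD24}. Young, Mont\'ufar and Sonthalia \cite{YMSa} expand the trained feature matrix for spiked inputs. For a non-decaying bulk spectrum, their expansion concerns a fixed polynomial truncation of $\sigma$. They stress that changes of variance move Hermite mass to lower degrees, an effect that we control in \eqref{eq:leak}. We know of no proof of the theorem of \cite{DD} other than the original.

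\paragraph{Universality ---}
Replacing one sample at a time is Lindeberg's method. El Karoui and K\"osters \cite{EKK} used it to compare resolvent statistics under matching second moments. The work closest to our Theorem \ref{thm:compare} is \cite{YMSb}. It combines such replacements with the Sherman--Morrison formula, allows data-dependent labels, and treats polynomial features after one gradient step. Its general theorem matches three families of moments, and assumes both concentration of the compared statistics and bounded eighth moments of the features in every direction. Deterministic equivalents in terms of second moments are proved in \cite{Schroder} for Lipschitz features.

Adding a multiple of the test loss to the objective is also a known device \cite{Abbasi,HL,Moniri}. Here it has a second use: it bounds the test loss of every intermediate minimizer, which is why we need no bound on $\|S\|$.

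\paragraph{Random features ---}
That high Hermite degrees act as a multiple of the identity is familiar from \cite{EK,Ghorbani}. Gershgorin's theorem is applied to entrywise powers of a Gram matrix in \cite{OS}, for example. Our treatment of $\lambda=0$ borrows the distance method of \cite{RV,TV} and the decoupling argument of \cite{Vershynin}.

\section{Assumptions}

\begin{enumerate}[label=(A.\arabic*),itemsep=0pt]
\item $m\asymp n\asymp k\to\infty$.
\item $\|\Sigma\|\asymp n^{\beta(1-\alpha)}$ and $\eta\asymp n^{\beta\alpha}$, with $\alpha,\beta\in[0,1]$.
\item The number of components and the weights $\rho_c>0$ are fixed, and $\mu_c=0$.
\item $\Sigma_c=I_n+\sum_{q\le d_c}\theta_{c,q}\gamma_{c,q}\gamma_{c,q}^T$, with $d_c$ fixed, $\theta_{c,q}>0$, and $(\gamma_{c,q})_q$ orthonormal.
\item $\|\xi\|=C/\|\Sigma\|^{1/2}$.
\item At initialization, $f_i\sim\N(0,I_n/\Tr\Sigma)$ and $w\sim\N(0,I_k/k)$, independently.
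\item $\sigma_*$ is Lipschitz.
\item $\sigma$ is locally Lipschitz, with $|\sigma'(u)|\le C(1+|u|)^C$.
\end{enumerate}

\paragraph{Discussion of Assumptions}
These are the assumptions of \cite{DD} with two relaxations. The traces of the $\Sigma_c$ may differ, and (A.8) admits ReLU and polynomials. We always have $\beta<1$. We will use that $\|\Sigma_c\|\le\|\Sigma\|/\rho_c=O(n^\beta)$, that $b=1-O(n^{\beta-1})$, and that every moment of $y$ is bounded.

\section{Main Results}\label{sec:main}

Fix $l\ge2$ with $\beta<(l-1)/l$. Given the component $c$, write $x=\Sigma_c^{1/2}z$ with $z\sim\N(0,I_n)$. Then $\hat Fx/b=Wz$, and $y$ is a function of $\zeta^Tz$, where
\[
W=\hat F\Sigma_c^{1/2}/b,\qquad \zeta=\Sigma_c^{1/2}\xi/\|\Sigma_c^{1/2}\xi\| .
\]
We first compare the rows $W_i$ with the independent vectors $\bar f_i=f_i/b\sim\N(0,I_n/n)$.

\begin{lemma}[The rows barely move]\label{lem:rows}
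For all $c,i,j$,
\[
\|W_i-\bar f_i\|^2+(W_i^T\zeta)^2+|W_i^TW_j-\bar f_i^T\bar f_j|\prec n^{\beta-1}.
\]
\end{lemma}
\begin{proof}Appendix \ref{app:rows}.\end{proof}

Put $\delta=n^{-\varrho}$ with $0<\varrho<\min(1/2,1-\beta)$. If $l\ge3$, this minimum exceeds $1/l$, and we also require $\varrho>1/l$. Since $\bar f_i^T\bar f_j-1_{i=j}\prec n^{-1/2}$, w.o.p.\ we have, for all $c,i,j$,
\begin{equation}\label{eq:good}
\|W_i-\bar f_i\|^2\le\delta,\qquad (W_i^T\zeta)^2\le\delta,\qquad |W_i^TW_j-1_{i=j}|\le\delta .
\end{equation}
We now condition on the first stage of training and assume \eqref{eq:good}. The next two lemmas use nothing else about $\hat F$, and their bounds are uniform on this event.

\begin{lemma}[Second moments]\label{lem:moments}
Let $\kappa=\delta+k\delta^l$. For all $a\in\R^k$,
\[
|L(a)-\hat L(a)|\le C\sqrt\kappa\,\|a\|\big(1+\sqrt{L(a)}+\sqrt\kappa\,\|a\|\big).
\]
\end{lemma}
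\begin{proof}Appendix \ref{app:moments}.\end{proof}

\begin{lemma}[Quadratic forms]\label{lem:quad}
We have $\|\phi\|^2\prec n$ and $\phi^TA\phi-\Tr AS\prec\sqrt\delta\,n$, uniformly over deterministic $0\le A\le I$. The same holds for $\hat\phi$ and $\hat S$.
\end{lemma}
\begin{proof}Appendix \ref{app:moments}.\end{proof}

The term $k\delta^l$ explains the threshold on $\beta$: it is a row sum of the $l$-th powers of the correlations. The following theorem, which makes no reference to networks, shows that the two lemmas suffice.

\begin{theorem}[Second-moment comparison]\label{thm:compare}
Let $m\asymp n\asymp k$, and let $\epsilon=n^{-\nu}$ for a fixed $\nu\in(0,1/2]$. Let $(\phi,y)$ and $(\hat\phi,y)$ be any random pairs in $\R^k\times\R$, with $L,S,\hat L,\hat S$ defined as above. Suppose that
\begin{enumerate}[label=\textup{(C\arabic*)},itemsep=0pt]
\item $y\prec1$ and $\|\phi\|^2+\|\hat\phi\|^2\prec n$;
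\item $\phi^TA\phi-\Tr AS\prec\epsilon n$ and $\hat\phi^TA\hat\phi-\Tr A\hat S\prec\epsilon n$, uniformly over deterministic $0\le A\le I$;
\item $|L(a)-\hat L(a)|\le\epsilon\,(1+L(a)+\|a\|^2)$ for all $a$.
\end{enumerate}
Given $m$ independent samples, let $a_*$ minimize $\cR(a)=\frac1m\sum_t(y_t-a^T\phi_t)^2+\|a\|^2$. Put $T=\cR(a_*)$ and $G=L(a_*)$, and define $\hat\cR,\hat T,\hat G$ in the same way from $\hat\phi$. Then
\[
\|T-\hat T\|_{L^2}+\|G-\hat G\|_{L^2}\le n^{o(1)}\epsilon^{1/5}.
\]
\end{theorem}
\begin{proof}Appendix \ref{app:compare}.\end{proof}

Call $(\sigma,l)$ \emph{exceptional} if $l=2$, $\E\sigma(Z)=0$ and $\E[H_2(Z)\sigma(Z)]\ne0$.

\begin{theorem}[Hermite equivalence]\label{thm:main}
Assume \textup{(A.1)--(A.8)} and $\beta<(l-1)/l$. Then $\cT-\hat\cT\to0$ and $\cG-\hat\cG\to0$ in probability in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
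\item $\lambda>0$ is fixed.
\item $\lambda=\lambda_n\ge n^{-1-o(1)}$, and $(\sigma,l)$ is not exceptional.
\item $\lambda=0$, and $(\sigma,l)$ is not exceptional. For the claim about $\cG$, we also require $\liminf|k/m-1|>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In cases (a) and (b) we have $1/\tau\le n^{o(1)}$. Apply Theorem \ref{thm:compare} to $\phi/\sqrt\tau$ and $\hat\phi/\sqrt\tau$, for which $T=2\cT$ and $G=2\cG$. Lemma \ref{lem:quad} gives (C1) and (C2) for small $\nu$. Lemma \ref{lem:moments}, evaluated at $a/\sqrt\tau$, gives (C3) for small $\nu$ whenever $\kappa/\tau$ is at most a negative power of $n$. This holds in case (a), where $\tau\asymp k$. It holds in case (b) for $l\ge3$, since $l\varrho>1$.

Case (b) with $l=2$ is proved in Appendix \ref{app:linear}, and case (c) in Appendix \ref{app:zero}.
\end{proof}

In \cite{DD} the conclusion is phrased as convergence to a common value. Theorem \ref{thm:main} gives this whenever either error has a limit, and (A.1)--(A.8) alone do not force one (Section \ref{sec:examples}). Their additional assumption (A.9) supplies the limits. It concerns the minimum $q_m(s)$ of \eqref{eq:ridge} plus $sL/2$, over a set that is taken to contain the ridge solution. It requires $q_m$ to converge near $0$ to a function $q$ differentiable at $0$. Since $q_m(0)=\cT$ and $q_m(s)\le\cT+s\cG$ for both signs of $s$, this gives $\cT\to q(0)$ and $\cG\to q'(0)$. By Theorem \ref{thm:main}, the Hermite model has the same limits.

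Case (b) matters because a fixed $\lambda$ is a strong penalty, $\tau\asymp n$, whereas the simulations of \cite{DD} use values such as $\tau=0.1$. No lower bound on $\beta$ is needed, so in the exceptional case one may simply take $l=3$.

\section{Examples and Discussion}\label{sec:examples}

Three examples explain the form of Theorem \ref{thm:main}. Each satisfies (A.1)--(A.8) as stated in \cite{DD}. We take $\alpha=1$, $\beta=1/4$, $l=2$, and $\Sigma_c=I+\gamma\gamma^T$ for a unit vector $\gamma$.

\paragraph{Limits need not exist ---}
Let $\sigma=0$, $y=\xi^Tx$ and $\|\xi\|^2=1/2$. Take $\xi$ parallel to $\gamma$ for even $n$ and orthogonal to it for odd $n$. Then $2\cT=\frac1m\sum_t y_t^2$ tends to $1$ along even $n$ and to $1/2$ along odd $n$.

\paragraph{The interpolation threshold ---}
Let $\lambda=0$, $k=m=n$ and $\sigma(u)=u$. Take two components, with $y=\pm1$ according to the component. The features are Gaussian and independent of the labels. Hence $2\cG$ has the law of $1+\|X^{-1}\one\|^2$ for a square standard Gaussian matrix $X$, which is the law of $1+m/Z^2$. So $\cG$ has no finite limit.

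\paragraph{The exceptional case ---}
Let $\lambda=0$, $k=n$, $m=4n$, $y=1$ and $\sigma(u)=\cos u-e^{-1/2}$. Then $h_0=O(1/n)$, $h_1=0$, $h_2\to-e^{-1/2}$ and $2(h_2^*)^2\to(1-e^{-1})^2$.

The network can partly fit the constant label by using its unequal row norms. The vector $v$ with entries $v_i=\|\bar f_i\|^2-1$ satisfies $\|v\|^2\to2$ and $\one^Tv=O_P(1)$. By \eqref{eq:linear} below,
\[
L(-v)\to(1-e^{-1/2})^2+(1-e^{-1})^2<0.56 .
\]
Markov's inequality for the empirical loss at $-v$ gives $\mathbb P(2\cT\le0.7)\ge0.2-o(1)$.

The Hermite model has residual vector $(1-h_0\one^Ta)\one-h_2^*Xa$, where $X$ is a $4n\times n$ standard Gaussian matrix. Projecting onto $\one^\perp$ and using (F5) below shows that its minimizer has $\|a\|=O_P(1)$. Thus $h_0\one^Ta\to0$, and
\[
2\hat\cT\ge(1-o_P(1))\operatorname{dist}(\one,\operatorname{range}X)^2/m\to3/4 .
\]
So the training errors do not agree. A failure of the linear surrogate for centered activations, repaired by a mean correction, was observed earlier in \cite{YMSb}.

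\section{Conclusion}

The Hermite equivalence follows from the near-orthogonality \eqref{eq:good} and a second-moment comparison for least squares. The argument relies on the squared loss and on $\beta<1$, as does the theorem of \cite{DD}. At $\beta=1$ the correlations between neurons need not vanish, and our argument does not apply.

\appendix
\section*{Note to Readers of the Proofs: Standard Facts}

We use the following textbook results.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item If $u,u'$ are jointly Gaussian standard normals with correlation $t$, then $\E[H_i(u)H_j(u')]=j!\,t^j1_{i=j}$ \cite[\S11.2]{OD}.
\item If $z$ is a standard Gaussian vector, $f$ is locally Lipschitz and $p\ge1$, then $\|f(z)-\E f(z)\|_{L^p}\le C_p\big\|\,\|\nabla f(z)\|\,\big\|_{L^p}$ \cite[Theorem 2.2]{Pisier}.
\item (Efron--Stein.) If $Q$ is a function of independent variables and $Q_t$ does not depend on the $t$-th one, then $\Var Q\le\sum_t\E(Q-Q_t)^2$ \cite[Theorem 3.1]{BLM}.
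\item (Matrix Chernoff.) Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\mu_-I\le\E X\le\mu_+I$. Then $\mathbb P(\lambda_{\min}(X)\le\mu_-/2)\le de^{-\mu_-/(8B)}$, and $\mathbb P(\|X\|\ge t)\le d\,2^{-t/B}$ for $t\ge6\mu_+$ \cite[Theorem 1.1]{Tropp}.
\item The singular values of an $N\times d$ standard Gaussian matrix, $N\ge d$, lie within $\sqrt d+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Vershynin}.
\end{enumerate}

\section{Proof of the Row Estimates (Lemma \ref{lem:rows})}\label{app:rows}

Given $\tilde x_t$, the variable $f_i^T\tilde x_t$ is Gaussian with variance $\|\tilde x_t\|^2/\Tr\Sigma\prec1$. Also
\[
k^{-1/2}|w^T\sigma(F\tilde x_t)|\le\|w\|\max_j|\sigma(f_j^T\tilde x_t)|\prec1 .
\]
So the sum in \eqref{eq:step} is $\tilde X^T$ applied to a vector of norm $O_\prec(\sqrt n)$, where $\tilde X$ has rows $\tilde x_t$. Applying (F5) to the samples from each component gives $\|\tilde X\|\prec\sqrt{n\|\Sigma\|}$. As $w_i\prec n^{-1/2}$, we obtain
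\[
\|W_i-\Sigma_c^{1/2}\bar f_i\|\prec\|\Sigma\|^{1/2}\cdot\eta n^{-2}\cdot\sqrt{n\|\Sigma\|}\cdot\sqrt n\asymp n^{\beta-1}.
\]
Next, $\bar f_i^Tu\prec n^{-1/2}$ for any fixed unit vector $u$. By (A.4), this gives $\bar f_i^T(\Sigma_c-I)\bar f_j\prec n^{\beta-1}$. In particular $\|\Sigma_c^{1/2}\bar f_i\|\prec1$, and the bound on $W_i^TW_j-\bar f_i^T\bar f_j$ follows. The bound on $\|W_i-\bar f_i\|^2$ follows from $(\Sigma_c^{1/2}-I)^2\le\Sigma_c-I$. Finally, $|W_i^T\zeta|\le|\bar f_i^T\zeta|+\|W_i-\bar f_i\|$. \qed

\section{Proofs of the Moment Estimates (Lemmas \ref{lem:moments} and \ref{lem:quad})}\label{app:moments}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
By concavity of the square root, it suffices to argue conditionally on $c$. Let $r(u)=\sigma(bu)-p(u)$, so that $\phi=p(Wz)+r(Wz)$ and $\E r(Z)^2=(h_l^*)^2$. Write $W_i^Tz=s_iu_i$ with $s_i=\|W_i\|$, and expand
\[
r(s_iu)=\sum_{j\ge0}r_{ij}H_j(u)/\sqrt{j!}\,.
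\]
The coefficients with $j<l$ would vanish if $s_i=1$. We claim that
\begin{equation}\label{eq:leak}
r_{ij}^2\le C\delta^{l-j}\quad(j<l),\qquad \sum_{j\ge l}r_{ij}^2=(h_l^*)^2+O(\delta).
\end{equation}
Let $\varphi_t$ be the density of $\N(0,t)$, and put
\[
M_j(t)=\int r(u)(-\partial_u)^j\varphi_t(u)\,du=t^{-j/2}\,\E[r(\sqrt t\,Z)H_j(Z)] .
\]
Each $M_j$ is bounded near $t=1$, uniformly in $n$, by (A.8). The heat equation gives $M_j'=M_{j+2}/2$, and $M_j(1)=0$ for $j<l$. Hence $M_j$ vanishes at $1$ to order at least $(l-j)/2$. Since $|s_i^2-1|\le\delta$, Taylor's theorem gives the first claim. The second follows because $\sum_{j\ge0}r_{ij}^2=\int r^2\varphi_{s_i^2}=(h_l^*)^2+O(\delta)$.

The correlation matrix $\Omega$ of the $u_i$ has off-diagonal entries of size at most $2\delta$. By Gershgorin's theorem,
\[
\|\Omega^{\odot j}-I\|\le k(2\delta)^j\qquad(j\ge0).
\]
Split $a^Tr(Wz)=U+V$, where $U$ collects the degrees $j<l$ and $V$ the rest. By (F1), different degrees are orthogonal, and the part of degree $j$ has second moment $\sum_{i,i'}a_ir_{ij}(\Omega_{ii'})^j\,a_{i'}r_{i'j}$. Therefore \eqref{eq:leak} gives
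\[
\E U^2\le C\sum_{j<l}\delta^{l-j}(1+k\delta^j)\|a\|^2\le C\kappa\|a\|^2,\qquad
\E V^2=\big((h_l^*)^2+O(\kappa)\big)\|a\|^2 .
\]
The label is a function of $\zeta^Tz$, whose correlation with each $u_i$ is at most $2\sqrt\delta$ in size. So (F1) and Cauchy--Schwarz give
\[
|\E[yV]|\le C\delta^{l/2}\sum_i|a_i|\le C\sqrt\kappa\,\|a\| .
\]
Let $Y=y-a^Tp(Wz)$. Then $\hat L(a)=\E Y^2+(h_l^*)^2\|a\|^2$, and $V$ is orthogonal to $a^Tp(Wz)$. Hence
\[
\E(Y-V)^2=\hat L(a)+O\big(\sqrt\kappa\,\|a\|+\kappa\|a\|^2\big).
\]
Finally, $L(a)=\E(Y-V-U)^2$ differs from $\E(Y-V)^2$ by at most $2\sqrt{L(a)\,\E U^2}+\E U^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quad}]
Given $c$, both feature vectors have the form $\psi=\chi(Wz)+hg$, where $0\le h\le C$ and $\chi,\chi'$ grow at most polynomially. Thus $\|\psi\|^2\prec n$. Gershgorin's theorem gives $\|W\|^2\le1+k\delta$. So the gradient of $\psi^TA\psi$ in $(z,g)$ has norm at most
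\[
2\|\psi\|\big(\|W\|\max_i|\chi'(W_i^Tz)|+h\big)\prec\sqrt\delta\,n .
\]
By (F2), $\psi^TA\psi$ lies within $O_\prec(\sqrt\delta\,n)$ of its mean given $c$.

To compare two components, use the same $(z,g)$ for both. By \eqref{eq:good}, each $W_i$ changes by at most $2\sqrt\delta$, so each entry of $\psi$ changes by $O(\sqrt\delta)$ in $L^2$. By Cauchy--Schwarz, the two conditional means differ by $O(\sqrt\delta\,n)$.
\end{proof}

\section{Proof of the Second-Moment Comparison (Theorem \ref{thm:compare})}\label{app:compare}

For $\epsilon\le s\le1$, define
\[
Q(s)=\min_a\{\cR(a)+sL(a)\},\qquad \hat Q(s)=\min_a\{\hat\cR(a)+s\hat L(a)\}.
\]
Letting $\|a\|\to\infty$ in (C3) gives $\pm(S-\hat S)\le\epsilon(S+I)$. Since $\Tr S\prec n$, we may replace $\Tr A\hat S$ by $\Tr AS$ in (C2).

\paragraph{Step 1: adding one sample.}
Take $m-1$ independent samples $(\psi_t,y_t)$, each from either of the two laws. Consider the quadratic function
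\[
\frac1m\sum_t(y_t-a^T\psi_t)^2+\|a\|^2+sL(a).
\]
Let $a_-$ be its minimizer and $2R^{-1}$ its Hessian, so that $0\le R\le I$. Comparing with $a=0$, and then using (C3), gives
\begin{equation}\label{eq:apriori}
\|a_-\|^2\prec1,\qquad L(a_-)+\hat L(a_-)\prec1/s .
\end{equation}
Add an independent sample $(\psi,y)$ from either law, and let $e=y-a_-^T\psi$. The minimum increases by exactly
\[
D=\min_u\Big\{u^TR^{-1}u+\frac{(e-u^T\psi)^2}{m}\Big\}=\frac{e^2}{m+\psi^TR\psi}\,.
\]
Given the other samples, $e^2$ has mean $L(a_-)$ or $\hat L(a_-)$. These two differ by $O_\prec(\epsilon/s)$, by (C3) and \eqref{eq:apriori}. Also $\psi^TR\psi-\Tr RS\prec\epsilon n$ by (C2), since $R$ is independent of $\psi$. All denominators are at least $m$, so \eqref{eq:split} yields
\begin{equation}\label{eq:mean}
\E D=\E\,\frac{L(a_-)}{m+\Tr RS}+O_\prec\Big(\frac\epsilon{ns}\Big).
\end{equation}
The main term is the same for both laws of the added sample.

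We also need a second moment. The conditional mean of $(a_-^T\psi)^2$ is $O_\prec(1/s)$ by \eqref{eq:apriori}. Applying (C2) to the projection onto $a_-$ gives $e^2\prec1/s+\epsilon n\le2\epsilon n$. By \eqref{eq:split} again,
\begin{equation}\label{eq:var}
\E D^2\le m^{-2}\,\E[e^2\cdot e^2]\prec\frac\epsilon{ns}\,.
\end{equation}

\paragraph{Step 2: exchanging the samples.}
Let $Q^\circ(s)=\min_a\{\hat\cR(a)+sL(a)\}$. Replace the $m$ samples one at a time. By \eqref{eq:mean}, $\E Q(s)-\E Q^\circ(s)\prec\epsilon/s$. By \eqref{eq:var} and (F3), both minima have variance $O_\prec(\epsilon/s)$. By (C3), replacing $sL$ with $s\hat L$ changes the objective by at most $\epsilon(1+\hat\cR+sL)$, so $\hat Q(s)-Q^\circ(s)\prec\epsilon$. Altogether,
\begin{equation}\label{eq:Q}
\|Q(s)-\hat Q(s)\|_{L^2}\le n^{o(1)}\sqrt{\epsilon/s}\,.
\end{equation}

\paragraph{Step 3: recovering the two errors.}
Let $H=I+\frac1m\sum_t\phi_t\phi_t^T$, and let $K$ be the least number with $S\le KH$. We first show that $K\prec1$.

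Fix $\omega\in(0,1)$. Put $\bar\phi=\phi\,1\{\|\phi\|^2\le n^{1+\omega}\}$ and $M=\E\bar\phi\bar\phi^T+n^{2\omega}I$. By (C1), $S\le M$, and w.o.p.\ no sample is truncated. The matrices $M^{-1/2}(\bar\phi_t\bar\phi_t^T+n^{2\omega}I)M^{-1/2}$ have mean $I$ and norm at most $2n^{1-\omega}$. So (F4) gives $M\le2n^{2\omega}H$ w.o.p. Since always $K\le\Tr S\prec n$, we conclude that $K\prec1$.

Now write $\cR(a)=T+\Delta^2$, where $\Delta=\|H^{1/2}(a-a_*)\|$. Taking $a=0$ gives $a_*^THa_*\prec1$, and hence $G\le2\E y^2+2Ka_*^THa_*\prec1$. By Cauchy--Schwarz, $L(a)\ge G-2\sqrt{GK}\,\Delta$. Minimizing over $\Delta$ for the lower bound, and taking $a=a_*$ for the upper bound, we get
\[
T+sG-s^2GK\le Q(s)\le T+sG .
\]
Thus $Q(s)=T+sG+O_\prec(s^2)$, and likewise $\hat Q(s)=\hat T+s\hat G+O_\prec(s^2)$.

Take $s=\epsilon^{1/5}$, so that $\sqrt{\epsilon/s}=s^2$. Using \eqref{eq:Q} at $s$ and at $2s$ gives
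\[
\|(T-\hat T)+js\,(G-\hat G)\|_{L^2}\le n^{o(1)}s^2\qquad(j=1,2).
\]
Hence $\|G-\hat G\|_{L^2}\le n^{o(1)}s$ and $\|T-\hat T\|_{L^2}\le n^{o(1)}s^2$. \qed

\section{Extension to Small Regularization for $l=2$}\label{app:linear}

We prove Theorem \ref{thm:main}(b) for $l=2$, so $\beta<1/2$. Write $L\approx L'$ if, for some fixed $\nu>0$, the pair $L,L'$ satisfies (C3) with probability tending to one over the first stage. This is an equivalence relation, and it survives the rescaling $a\mapsto a/\sqrt\tau$.

Let $L_3$ be the population loss of the Hermite model with $l=3$. Lemma \ref{lem:moments} gives $L\approx L_3$, so only the quadratic term has to be removed. Let $\Gamma=WW^T$. We first show that, with probability tending to one,
\begin{equation}\label{eq:square}
\|\Gamma^{\odot2}-I-\one\one^T/n\|\le n^{-\nu}\quad\text{for some fixed }\nu>0 .
\end{equation}
We use the fourth-moment argument of \cite{EK}. Let $u_i=\bar f_i/\|\bar f_i\|$, and let $E$ have zero diagonal and off-diagonal entries $(u_i^Tu_j)^2-1/n$. By Lemma \ref{lem:rows}, the matrix in \eqref{eq:square} differs from $E$ by $O_\prec(n^{\beta-3/2})$ in each off-diagonal entry and by $O_\prec(n^{-1/2})$ on the diagonal. So the difference has norm $O_\prec(n^{\beta-1/2})$.

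The fourth moments of the sphere give $\E[E_{12}E_{23}\mid u_1,u_3]=2E_{13}/(n(n+2))$. Thus a cycle on four distinct indices contributes $O(n^{-6})$ to $\E\Tr E^4$. Each of the other $O(n^3)$ cycles contributes $O(n^{-4})$. Hence $\E\Tr E^4=O(1/n)$, and \eqref{eq:square} follows.

Now write $H_2(W_i^Tz)=(\Gamma_{ii}-1)+q_i$. Given $c$, the vector $q$ is orthogonal to affine functions of $z$, and $\E qq^T=2\Gamma^{\odot2}$. Let $v_i=\|\bar f_i\|^2-1$, so that $\|v\|\prec1$. By Lemma \ref{lem:rows} and (F1), both $\Gamma_{ii}-1-v_i$ and $\E[yq_i]$ are $O_\prec(n^{\beta-1})$. As vectors in $i$, they have norm $O_\prec(n^{\beta-1/2})$. Expanding $L_3$, and using \eqref{eq:square} and $(h_2^*)^2=(h_3^*)^2+h_2^2/2$, we find that for every $\sigma$,
\begin{equation}\label{eq:linear}
L(a)\approx\E\Big(y-a^T\Big(h_0\one+\frac{h_2}2v+\frac{h_1}b\hat Fx\Big)\Big)^2+(h_2^*)^2\|a\|^2+\frac{h_2^2}{2n}(\one^Ta)^2 .
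\end{equation}

If $\E[H_2(Z)\sigma(Z)]=0$, then $h_2=O(1-b)=O(n^{\beta-1})$. So $L\approx\hat L$, and Theorem \ref{thm:compare} applies.

Otherwise $\E\sigma(Z)\ne0$, since we are not in the exceptional case, and so $|h_0|\asymp1$. Put
\[
B=I+\frac{h_2}{2h_0k}\one v^T,\qquad\text{so that}\qquad h_0B^T\one=h_0\one+\frac{h_2}2v,\qquad \|B-I\|\prec n^{-1/2}.
\]
The constant features in \eqref{eq:linear} and in $\hat L(Ba)$ now agree. The linear and noise terms agree up to $\approx$, because $(1+\|W\|)\|B-I\|\prec\sqrt\delta$. The last term of \eqref{eq:linear} is negligible, because
\[
|\one^Ta|\le|\one^TBa|+C\|v\|\|a\|,\qquad |h_0\one^TBa|=|\E[(Ba)^T\hat\phi]|\le|\E y|+\hat L(Ba)^{1/2}.
\]
Thus $L(a)\approx\hat L(Ba)$, and Steps 1--2 of Appendix \ref{app:compare} apply to $\phi/\sqrt\tau$ and $B^T\hat\phi/\sqrt\tau$. After a change of variables, the factor $B^T$ only replaces the penalty $\|a\|^2$ by $\|B^{-1}a\|^2$. This changes $\hat Q(s)$ by a factor $1+O(\|B-I\|)$. So \eqref{eq:Q} holds without $B$, and Step 3 completes the proof. \qed

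\section{Extension to Zero Regularization}\label{app:zero}

We prove Theorem \ref{thm:main}(c). If $\sigma$ is a polynomial of degree less than $l$, the two models coincide. Otherwise $h_l^*$ is bounded below and $\hat S\ge(h_l^*)^2I$. Then also $S\ge I/C$, by Lemma \ref{lem:moments} for $l\ge3$ and by \eqref{eq:linear} for $l=2$. What follows uses only this lower bound, Lemma \ref{lem:quad} and the moments of $y$, so it applies to both models. Let $\Phi$ be the matrix with rows $\phi_t$.

\begin{lemma}\label{lem:least}
Fix a small $\omega>0$ and let $r=\lceil n^{1-\omega}\rceil$. Then w.o.p.\ $k-r$ independent copies of $\phi$ are linearly independent. If $|m-k|\ge n/C$, then w.o.p.\ all $\min(m,k)$ singular values of $\Phi$ are at least $n^{1/2-4\omega}$.
\end{lemma}
\begin{proof}
Since $S\ge I/C$, we may whiten the features and assume $S=I$. Let $P$ be an orthogonal projection independent of $\phi$. For $\omega<\varrho/2$, Lemma \ref{lem:quad} gives
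\begin{equation}\label{eq:proj}
\big|\,\|P\phi\|^2-\rank P\,\big|\le r/2\quad\text{w.o.p.}
\end{equation}
Among $k-r$ rows, each therefore has squared distance at least $r/2$ from the span of the others. This proves the first claim.

Let $\Psi$ consist of $N\le m$ rows independent of $P$, and suppose $\rank P\le d$. Truncating by \eqref{eq:proj} and applying (F4) gives
\begin{equation}\label{eq:upper}
\|\Psi P\|^2\prec N+d+r .
\end{equation}
If $N\ge n/C$ and $d\le2r$, it also gives $P\Psi^T\Psi P\ge NP/4$ w.o.p.

\emph{Case $m>k$.} Let $\Phi_1$ be the first $k-r$ rows and $\Psi$ the remaining $N$ rows. The diagonal entries of $(\Phi_1\Phi_1^T)^{-1}$ are the inverses of the squared distances above, so its trace is at most $2k/r$. Hence at most $2r$ eigenvalues of $\Phi_1^T\Phi_1$ lie below $r^2/(2k)$. Let $P$ project onto their eigenvectors, and let $a$ be a unit vector. If $\|a-Pa\|\ge n^{-2\omega}$, then $\|\Phi_1a\|\ge n^{1/2-3\omega}/C$. Otherwise
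\[
\|\Psi a\|\ge\tfrac12\sqrt N\,\|Pa\|-n^{-2\omega}\|\Psi\|\ge\sqrt n/C .
\]

\emph{Case $k>m$.} Partition the rows into $\lceil m/r\rceil$ blocks of size at most $r$. For a block $J$, let $P$ project onto the orthogonal complement of the rows outside $J$. By \eqref{eq:proj}, the diagonal entries of $\Phi_JP\Phi_J^T$ are at least $k-m-r$.

The off-diagonal part is four times the average, over all $J'\subseteq J$, of $\Phi_{J'}P\Phi_{J\setminus J'}^T$ padded with zeros. Let $P'$ project onto the range of $P\Phi_{J\setminus J'}^T$. It has rank at most $r$ and is independent of $\Phi_{J'}$. By \eqref{eq:upper},
\[
\|\Phi_{J'}P\Phi_{J\setminus J'}^T\|\le\|\Phi_{J'}P'\|\,\|\Phi_{J\setminus J'}\|\prec\sqrt{rn}\,.
\]
Hence w.o.p.\ $\Phi_JP\Phi_J^T\ge(n/C)I$ for every block. Any unit vector $u\in\R^m$ has a block with $\|u_J\|^2\ge r/(2m)$. For that block, $\|\Phi^Tu\|^2\ge\|P\Phi_J^Tu_J\|^2\ge r/C$.
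\end{proof}

By passing to subsequences, it suffices to treat the following two situations.

\paragraph{Away from the threshold.}
Suppose $|m-k|\ge n/C$, and let $S_m=\Phi^T\Phi/m$. By Lemma \ref{lem:least} and the bound $K\prec1$ from Appendix \ref{app:compare}, there is a deterministic $\Lambda=n^{o(1)}$ with $\Lambda\to\infty$ and the following property. With probability tending to one, in both models, the nonzero eigenvalues of $S_m$ are at least $1/\Lambda$, $S\le\Lambda(S_m+I)$, and $\frac1m\sum_ty_t^2\le\Lambda$.

Let $a_\tau$ minimize \eqref{eq:ridge}. Then $a_0$ lies in the range of $S_m$, $a_0^TS_ma_0\le\Lambda$, and $a_0-a_\tau=\tau(S_m+\tau I)^{-1}a_0$. Hence
\[
\|a_0\|^2\le\Lambda^2,\qquad a_0^TSa_0\le2\Lambda^3,\qquad (a_0-a_\tau)^TS(a_0-a_\tau)\le2\tau^2\Lambda^5 .
\]
Take $\tau=\Lambda^{-5}$. Passing from $0$ to $\tau$ changes $\cT$ by at most $\tau\Lambda^2$ and $\cG$ by $O(\tau\Lambda^4)$, and both bounds tend to zero. Case (b), applied at this $\tau$, gives the result.

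\paragraph{At the threshold.}
Suppose $k/m\to1$. We show that the training error of each model tends to zero. Clipping the labels to $[-M,M]$ changes $\sqrt\cT$ by $O(1/M)$ in $L^2$, so we may assume $|y|\le M$ for a fixed $M$.

Let $f(j)$ be the expected residual sum of squares for $j$ samples, a nondecreasing function of $j$. Then $f(j)=\E\|\Pi Y\|^2$, where $Y\in\R^j$ is the label vector and $\Pi$ projects onto the orthogonal complement of the column space of the feature matrix. Deleting sample $t$ amounts to minimizing over its label. This lowers $\|\Pi Y\|^2$ by $(\Pi Y)_t^2/\Pi_{tt}$, with $0/0=0$.

For $k<j\le2k$, Lemma \ref{lem:least} gives $\E\Tr\Pi\le j-k+r+1$. Applying Cauchy--Schwarz to $\|\Pi Y\|^2=\sum_t(\Pi Y)_tY_t$, we get
\[
f(j)^2\le\E\sum_t\frac{(\Pi Y)_t^2}{\Pi_{tt}}\cdot\E\sum_t\Pi_{tt}Y_t^2\le j\,\big(f(j)-f(j-1)\big)\,M^2(j-k+r+1).
\]
Let $m'=\max(m,k)$. We may assume $f(m')>0$. Dividing by $f(j)f(j-1)$ and summing gives
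\[
\frac k{f(m')}\ge\frac1{2M^2}\sum_{j=m'+1}^{2k}\frac1{j-k+r+1}\longrightarrow\infty,
\]
because $m'-k+r=o(k)$. Therefore $\E\cT\le f(m')/(2m)\to0$. \qed

\end{document}
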